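# Smooth dependence of the last-iterate limit of stochastic momentum methods on the interpolation factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic unified momentum method connects heavy ball momentum, Nesterov momentum and plain SGD through an interpolation factor $\lambda$. On non-convex problems with Robbins–Monro step sizes, the expected loss of its last iterate tends to a constant $F^*$. We ask how $F^*$ depends on $\lambda$ and on the initial point when the gradient noise is non-degenerate but may take only finitely many values. We prove that $F^*$ is continuous for Lipschitz gradients and infinitely differentiable for analytic ones, with no assumption on the critical points. In the analytic case, expected hypergradients of every order converge, and the probability of reaching each loss level is smooth. The step size exponent $1/2$ is the sharp threshold for this smoothness.

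## 1. Introduction

Training a neural network leads to the non-convex problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\xi[\ell(x,\xi)].\tag{1}$$
Given unbiased gradients $g_t$, a momentum constant $\mu\in(0,1)$ and $m_0=0$, the stochastic unified momentum (SUM) method [1, 2] iterates
$$m_t=\mu m_{t-1}-\eta_tg_t,\qquad x_{t+1}=x_t-\lambda\eta_tg_t+(1-(1-\mu)\lambda)m_t.\tag{2}$$
The values $\lambda=0$, $1$ and $1/(1-\mu)$ give heavy ball, Nesterov and SGD. Xu et al. [1] proved that $\mathbb E\|\nabla f(x_t)\|\to0$ and $\mathbb Ef(x_t)\to F^*$ for a class of step sizes that includes
$$\eta_t=\alpha\ \ (t\le T_0),\qquad \eta_t=\alpha/(t-T_0)^p\ \ (t>T_0),\qquad p\in(1/2,1].\tag{3}$$
They also observed experimentally that the outcome is robust to $\lambda$.

That theorem, like the almost sure results in [3, 4], treats one parameter value at a time. But $F^*$ is a function $F^*(x_1,\lambda)$, and there are reasons to expect it to be rough. For a fixed sample sequence, the final loss jumps when the run switches between minima. Derivatives of unrolled training can explode [5], and the outcome of training can depend fractally on hyperparameters [6]. Moreover, mini-batch noise has no density that could smooth these jumps. This raises two questions:

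1) Is $F^*$ continuous, or even smooth, in $(x_1,\lambda)$ when the noise is discrete?
2) Does the hypergradient $\partial_\lambda f(x_T)$ of the last iterate converge to $\partial_\lambda F^*$?

For bounded gradients with non-degenerate covariance, our contributions are as follows.

- For Lipschitz sample gradients, $F^*$ is continuous, and the law of the limiting loss is continuous in total variation (Theorem 3.1).
- For analytic or suitable Gevrey gradients, $F^*$ is $C^\infty$ and all derivatives of $\mathbb Ef(x_T)$ converge to those of $F^*$. The probability that the limiting loss lies in any given Borel set is also $C^\infty$ (Theorem 3.2).
- The expectation is essential: the hypergradient can tend to zero almost surely while $\partial_\lambda F^*\ne0$ (Proposition 4.1).
- For every $p<1/2$, smoothness fails for some monotone schedule $\eta_t\asymp t^{-p}$ (Proposition 4.2).

Section 2 states the assumptions and discusses earlier work. Section 3 proves the main results, and Section 4 gives the examples.

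**Notations.** $\mathbb E_t$ is the expectation given the samples before time $t$. The norm $\|\cdot\|_{C^K}$ is the largest supremum of a partial derivative of order at most $K$. Positive constants $C,c$ may change from line to line. They may depend on the problem, the schedule, $\mu$, $K$ and a compact range of $\lambda$, but not on time.

## 2. Stochastic unified momentum methods

We allow any $\lambda\in\mathbb R$ and use the standard auxiliary sequence (see [2]). Put
$$\gamma_t=\frac{\eta_t}{1-\mu},\quad \theta=\mu(1-(1-\mu)\lambda),\quad r_t=\frac{\theta m_{t-1}}{1-\mu},\quad z_t=x_t+r_t.$$
Then (2) becomes
$$z_{t+1}=z_t-\gamma_tg_t,\qquad r_{t+1}=\mu r_t-\theta\gamma_tg_t,\qquad x_t=z_t-r_t.\tag{4}$$
Since $\theta$ is affine in $\lambda$, we work with $\theta$ in a compact interval $\Theta$. Write $\tau_t=\sum_{k\le t}\gamma_k$.

**Assumption 2.1.** The function $f$ is bounded below, and $g_t=G(x_t,\xi_t)$ with i.i.d. $\xi_t$ and $\mathbb EG(x,\xi)=\nabla f(x)$. For some $B\ge1$ and $\sigma>0$, each $G(\cdot,\xi)$ is bounded by $B$ and $B$-Lipschitz, and $\operatorname{Cov}G(x,\xi)\succeq\sigma^2I$ for all $x$.

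**Assumption 2.2.** $\sum_t\eta_t^2<\infty$, and
$$0\le\eta_{t+1}^{-1}-\eta_t^{-1}\le C.\tag{5}$$

**Assumption 2.3.** For some $s\ge1$, we have $\|\partial_x^\beta G\|\le B^{|\beta|+1}(|\beta|!)^s$ for all $\beta$, and $\eta_t^{1/s}\tau_t\to0$.

In the analytic case $s=1$, the last condition follows from Assumption 2.2, because $\gamma_t\tau_t\le\gamma_t\tau_j+\sum_{k>j}\gamma_k^2$ for every $j$. The schedules (3) satisfy all the step size conditions whenever $s(1-p)<p$. From (5) we get $\gamma_k/\gamma_t\le1+C(t-k)\gamma_k$ for $k\le t$, and hence
$$\sum_{k<t}\mu^{t-1-k}\gamma_k\le C\gamma_t,\qquad \|r_t\|\le C\gamma_t.\tag{6}$$

**Remark 2.1.** Assumption 2.1 is stronger than the second moment bound in [1]. Some covariance condition is needed, since without noise $F^*$ jumps at basin boundaries. Ours can be enforced by adding an arbitrarily small random sign vector to $g_t$, which keeps the noise discrete.

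**Remark 2.2.** Iutzeler et al. [7] proved that derivatives of SGD iterates converge for strongly convex losses. Their parameter may also enter the objective, but the minimizer is unique, so no selection between minima occurs. For separable non-convex losses and constant steps, Shirokoff and Zaleski [8] proved that absorption probabilities are continuous in the initial point. In time-homogeneous random dynamics, such probabilities can resemble the devil's staircase [9]. Their regularity was also studied for the one-dimensional two-armed bandit algorithm [10]. We know of no earlier differentiability result for general non-convex problems with discrete noise, even for SGD.

**Remark 2.3.** Theorem 3.1 adapts asymptotic coupling [11], reweighting the samples where one usually shifts a Gaussian noise. Lemma 3.3 is a two-norm inequality of Lasota–Yorke type [12]. That infinite sums of discrete variables can have smooth laws is classical [13]. The resonance idea in Proposition 4.2 comes from Erdős [14].

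## 3. Main results

### 3.1. Technical lemmas

We first record the known convergence in the form that we need.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, $f(x_t)$ converges almost surely to a limit $f_\infty$. Every moment of $f(x_t)$ is bounded in $t$, locally uniformly in $(x_1,\lambda)$. In particular, $F^*=\mathbb Ef_\infty$.*

*Proof.* By (4) and (6),
$$f(z_{t+1})=f(z_t)-\gamma_t\|\nabla f(x_t)\|^2-\gamma_t\nabla f(x_t)^T(g_t-\nabla f(x_t))+O(\gamma_t^2).$$
The third terms are martingale increments of size $O(\gamma_t)$. Their sum converges almost surely and has bounded moments by Azuma's inequality. The claims follow because $f$ is bounded below and $|f(x_t)-f(z_t)|\le C\gamma_t$. ∎

A bounded function has *bandwidth* $\Omega$ if its Fourier transform is supported in $\{\|\omega\|_\infty\le\Omega\}$. Fix a smooth even function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Let $\Pi_\Omega$ be the Fourier multiplier $\prod_l\chi(\omega_l/\Omega)$. It is convolution with a Schwartz kernel whose $L^1$ norm $C_0$ does not depend on $\Omega$.

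We use the inequalities of Bernstein and Jackson. For $v$ of bandwidth $\Omega$ and bounded smooth $u$,
$$\|\partial_lv\|_\infty\le\Omega\|v\|_\infty,\qquad \|u-\Pi_\Omega u\|_\infty\le C(C_1/\Omega)^n\max_l\|\partial_l^nu\|_\infty,\tag{7}$$
with $C$ and $C_1\ge1$ independent of $n$. By duality, the first also holds for functions with values in a normed space. The second follows, one coordinate at a time, from
$$1-\chi(\omega)=(1-\chi(\omega))\Big[\frac{1-\chi(2\omega)}{\omega}\Big]^n\omega^n,$$
since the bracket is the Fourier transform of an integrable function.

**Lemma 3.2.** *There is $\epsilon=\epsilon(d,B,\sigma)\in(0,1)$ with the following properties. Let $X\in\mathbb R^d$ be random, with $\|X\|\le2B$ and $\operatorname{Cov}X\succeq\sigma^2I$. Let $\mathcal H=L^2(\mathbb R^d,(1+\epsilon\|a\|)^{-d-5}da)$.*

*(a) If $\|\omega\|_\infty\le6\epsilon$, then $|\mathbb Ee^{\mathrm i\omega^TX}|\le1-\sigma^2\|\omega\|^2/4$.*

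*(b) If $J$ has bandwidth $\epsilon$, then $\|\nabla J(0)\|\le C\|\nabla J\|_{\mathcal H}$ and*
$$\mathbb E\|J(\cdot+X)-\mathbb EJ(\cdot+X)\|_{\mathcal H}^2\ge c\,\mathbb E\|\nabla J(\cdot+X)\|_{\mathcal H}^2.\tag{8}$$

*Proof.* (a) With an independent copy $X'$ and small $\epsilon$, the squared modulus equals $\mathbb E\cos\omega^T(X-X')\le1-\sigma^2\|\omega\|^2/2$.

(b) Translation by $b$ has norm at most $(1+\epsilon\|b\|)^{(d+5)/2}$ on $\mathcal H$. The identity $\nabla J=\Pi_{3\epsilon}\nabla J$ therefore gives $\|\nabla^2J\|_{\mathcal H}\le C_d\epsilon\|\nabla J\|_{\mathcal H}$, with $C_d$ depending only on $d$. The same identity gives the first claim by Cauchy–Schwarz.

If $2B\epsilon\le1$, then $J(\cdot+X)$ equals $J+X^T\nabla J$ up to an error of norm at most $C_dB^2\epsilon\|\nabla J\|_{\mathcal H}$. Its standard deviation in $\mathcal H$ is thus at least $(\sigma-C_dB^2\epsilon)\|\nabla J\|_{\mathcal H}$. Also $\|\nabla J(\cdot+X)\|_{\mathcal H}\le C_d\|\nabla J\|_{\mathcal H}$. This proves (8) for small $\epsilon$. ∎

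### 3.2. Continuity of the last-iterate limit

**Theorem 3.1 (Continuity).** *Under Assumptions 2.1 and 2.2, the law of $f_\infty$ is continuous in $(x_1,\lambda)$ in total variation, and $F^*$ is continuous.*

*Proof.* Run SUM with parameters $\pi=(x_1,\lambda)$ and $\pi'$, and put $\Delta_t=z_t'-z_t$. Use the same samples before a time $k$, so that $\|\Delta_k\|\le Ce^{C\tau_k}\|\pi-\pi'\|$. Fix a large constant $A$, and let $\nu$ be the first $t\ge k$ with $\|\Delta_t\|>1/(4AB)$.

For $k\le t<\nu$, draw $\xi_t'$ with density $1+\psi_t$ relative to the law of $\xi$, where
$$\psi_t(\xi)=A\Delta_t^T\big(G(x_t',\xi)-\nabla f(x_t')\big),\qquad|\psi_t|\le2AB\|\Delta_t\|\le\tfrac12.$$
Couple it with the unweighted sample $\xi_t$ so that they differ with probability at most $AB\|\Delta_t\|$. From time $\nu$ on, use equal samples again.

For $k\le t<\nu$ we have $\|x_t'-x_t\|\le\|\Delta_t\|+C\gamma_t$ and $\mathbb E_tg_t'=\nabla f(x_t')+A\operatorname{Cov}(G(x_t',\xi))\Delta_t$. Hence, with $C$ independent of $A$,
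$$\mathbb E_t\|\Delta_{t+1}\|^2\le\big(1-2\gamma_t(A\sigma^2-B)\big)\|\Delta_t\|^2+CA\gamma_t^2\|\Delta_t\|+C\gamma_t^3.$$
Put $Y_t=\|\Delta_t\|^2/\gamma_t$. For large $A$, Young's inequality and (5) give
$$\mathbb E_tY_{t+1}\le Y_t-\|\Delta_t\|^2+C\gamma_t^2.$$
Thus $Y_{t\wedge\nu}+\sum_{k\le j<t\wedge\nu}\|\Delta_j\|^2+C\sum_{j\ge t}\gamma_j^2$ is a non-negative supermartingale. Its mean is at most $C\mathcal E$, where
$$\mathcal E=\gamma_k^{-1}e^{C\tau_k}\|\pi-\pi'\|^2+\sum_{t\ge k}\gamma_t^2.$$
It follows that $\mathbb P(\nu<\infty)\le C\mathcal E$. On $\{\nu=\infty\}$, $Y_t$ is almost surely bounded, so $\Delta_t\to0$ and both runs have the same limiting loss.

By the chain rule and convexity, the relative entropy of $(\xi_t')$ with respect to the i.i.d. law is at most $\sum_t\mathbb E[\sup|\psi_t|^2;\,k\le t<\nu]\le C\mathcal E$. By Pinsker's inequality, the two true laws of $f_\infty$ are within $C(\mathcal E+\sqrt{\mathcal E})$ in total variation. Let $\pi'\to\pi$ and then $k\to\infty$. Continuity of $F^*$ follows from the moment bounds in Lemma 3.1. ∎

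### 3.3. Smoothness of the last-iterate limit

Assumptions 2.1–2.3 hold in the next two lemmas. For $s=1$, the idea is as follows. Discrete noise is only guaranteed to damp frequencies up to order $1/\gamma_t$. However, the dynamics changes frequencies slowly, so only a part of size $e^{-c/\gamma_t}$ leaks through the damped band. Derivatives amplify this part by at most $e^{C\tau_t}$, and square summability gives $\tau_t=o(1/\gamma_t)$.

Fix $K\ge1$. Write $w=(z,r)\in\mathbb R^D$ with $D=2d$, and take suprema over $\mathbb R^D\times\Theta$. Bandwidths refer to the variable $w$. For the recursion (4), define
$$P_{t,t'}v(w,\theta)=\mathbb E[v(w_{t'},\theta)\mid w_t=w].$$
For $\delta\in(0,\frac12)$, put $R=e^2C_1/\epsilon$, $n_t=\lceil\delta\gamma_t^{-1/s}\rceil$ and $y_t=Rn_t\gamma_t$. We use a weak and a strong norm:
$$|v|_K=\max_{j\le K}\|\partial_\theta^jv\|_\infty,\qquad [v]_t=e^{-n_t}\sup_{w,\theta}\sum_{|\beta|\le n_t}\sum_{j\le K}\frac{y_t^{|\beta|}\delta^j}{\beta!\,j!}\,|\partial_w^\beta\partial_\theta^jv(w,\theta)|.\tag{9}$$
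If $v$ has bandwidth $\Omega$, Bernstein's inequality gives
$$[\partial_w^\beta v]_t\le\Omega^{|\beta|}[v]_t,\qquad [v]_t\le e^{1+Dy_t\Omega-n_t}|v|_K.\tag{10}$$

The following lemma shows that a fixed number of steps contracts the strong norm.

**Lemma 3.3.** *There are $N$, $\delta$ and $t_*$, with $\mu^N\le1/4$, such that for $t\ge t_*$ and smooth $v$ of bandwidth $\epsilon/\gamma_{t+N}$,*
$$[P_{t,t+N}v]_t\le\frac1{2C_0}[v]_{t+N}+C|v|_K.\tag{11}$$

*Proof.* We choose $N$ large, then $\delta$ small, then $t_*$ large. In this proof no constant depends on $\delta$, and dependence on $N$ is shown by a subscript. Write $\gamma,n,y$ for $\gamma_t,n_t,y_t$.

By (5), we may assume that $\gamma\le2\gamma_{t+N}$, that $0\le n_{t+N}-n\le1$, and that $(y/y_{t+N})^n\le(1+CN\gamma)^n\le2$. Hence $v$ has bandwidth $2\epsilon/\gamma$, and for large $t$,
$$[v]_t\le2e[v]_{t+N},\qquad \gamma\le y\le y(n+K)^{s-1}\le2R\delta.\tag{12}$$

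*Step 1: freezing the gradients.* Let $\mathcal A$ be the algebra of polynomials in $(a,b)\in\mathbb R^D\times\mathbb R$, truncated at degree $n$ in $a$ and degree $K$ in $b$. The sum of the absolute values of the coefficients is a submultiplicative norm on $\mathcal A$. For vectors we add the norms of the components, and we identify smooth functions of $(a,b)$ with their Taylor polynomials. The double sum in (9), at a point $(w_0,\theta_0)$, is $\|v(w_0+ya,\theta_0+\delta b)\|_{\mathcal A}$.

Suppose that $q\in\mathcal A^d$ has no constant term and $B\|q\|_{\mathcal A}(n+K)^{s-1}\le\frac12$. Since $k!\le(n+K)^{k-1}$ for $1\le k\le n+K$,
$$\|G(x+q,\xi)-G(x,\xi)\|_{\mathcal A}\le C\sum_{k=1}^{n+K}B^k(k!)^{s-1}\|q\|_{\mathcal A}^k\le C\|q\|_{\mathcal A}.\tag{13}$$

Fix $w_0=(z_0,r_0)$ and $\theta_0$, and run $N$ steps of (4) from $(w_0+ya,\theta_0+\delta b)$ at time $t$. Define the independent vectors
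$$X_k=G(z_0-\mu^kr_0,\xi_{t+k}),\qquad0\le k<N.$$
By induction on $k$, the following hold in $\mathcal A$:
$$x_{t+k}=z_0-\mu^kr_0+O_N(y),\qquad g_{t+k}=X_k+O_N(y).$$
The first follows from (4), since the earlier gradients are bounded. The second follows from the first, using Lipschitz continuity for the constant term and (12), (13) for the rest. With $a=(a_z,a_r)$, the endpoint is therefore $W+\gamma q$, where $\|q\|_{\mathcal A}\le C_N\delta$ and
$$W=\Big(z_0+ya_z-\gamma\sum_kX_k,\ \ \mu^N(r_0+ya_r)-\gamma\theta_0\sum_k\mu^{N-1-k}X_k\Big).$$
The function $v$ is entire in $w$. Expanding it around $W$ and using (10), we obtain
$$e^{-n}\|v(W+\gamma q,\theta_0+\delta b)-v(W,\theta_0+\delta b)\|_{\mathcal A}\le(e^{2\epsilon\|q\|_{\mathcal A}}-1)[v]_t\le C_N\delta[v]_t.$$

*Step 2: the frozen operator.* The element $\mathbb Ev(W,\theta_0+\delta b)$ equals $Qv(w_0+ya,\theta_0+\delta b)$, where
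$$Qv(z,r,\theta)=\mathbb E\,v\Big(z-\gamma\sum_kX_k,\ \mu^Nr-\gamma\theta_0\sum_k\mu^{N-1-k}X_k,\ \theta\Big).$$
Let $\Omega_0=1/(DR\gamma)$, and obtain $v^\flat$ from $v$ by applying $\Pi_{\Omega_0}$ in $z$ only. For large $N$, the function $Qv^\flat$ has bandwidth $\Omega_0$ in both $z$ and $r$. By (10), $[Qv^\flat]_t\le C|v|_K$.

Since $v=\Pi_{5\epsilon/\gamma}v$, the remainder has the form $Q(v-v^\flat)(z,r,\theta)=(\Lambda*v)(z,\mu^Nr,\theta)$, with
$$\widehat\Lambda(\omega/\gamma,\omega'/\gamma)=\phi(\omega,\omega')\prod_{k<N}\mathbb E\exp\big(-\mathrm i(\omega+\theta_0\mu^{N-1-k}\omega')^TX_k\big).$$
Here $\phi$ is a fixed smooth function supported in
$$\{1/(2DR)\le\|\omega\|_\infty\le5\epsilon,\ \|\omega'\|_\infty\le5\epsilon\}.$$
On this set, all but a bounded number of the factors have modulus at most $1-c$, by Lemma 3.2(a). Each factor has modulus at most $1$ and bounded derivatives. So all derivatives of the right side up to order $D+1$ are $O(N^{D+1}(1-c)^N)$, and the same bound holds for $\|\Lambda\|_{L^1}$.

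These estimates are uniform in $(w_0,\theta_0)$. Together they give
$$[P_{t,t+N}v]_t\le\big(CN^{D+1}(1-c)^N+C_N\delta\big)[v]_t+C|v|_K,$$
and (11) follows from (12). ∎

The next lemma bounds derivatives uniformly in the horizon. The difficulty is that $\theta$ perturbs every step. We control the accumulated effect by the variance of an approximate martingale.

**Lemma 3.4.** *For all large $T$ and all smooth $\varphi$ depending only on $w$,*
$$\|P_{1,T}\varphi\|_{C^K}\le C\big(\|\varphi\|_\infty+[\varphi]_T\big).\tag{14}$$

*Proof.* Assume that $\|\varphi\|_\infty+[\varphi]_T\le1$. Let $t_i=t_0+iN$ for $0\le i\le I$, where $t_I=T$ and $t_*\le t_0<t_*+N$. Put $h_i=\gamma_{t_i}$. Starting from $u_I=\varphi$, define backwards
$$v_i=\Pi_{\epsilon/h_i}u_i,\qquad\rho_i=u_i-v_i,\qquad u_{i-1}=P_{t_{i-1},t_i}v_i.$$
Let $M=1+\max_i|v_i|_K$, which is finite. The constants in Steps 1–3 remain valid if $t_*$ is increased.

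*Step 1: the discarded parts.* Each step of (4) is a diagonal non-expansive linear map plus a term of $C^K$ norm $O(\gamma_t)$. Hence there is $C_2$ such that
$$\|P_{1,t}u\|_{C^K}\le e^{C_2\tau_t}\|u\|_{C^K}.$$
Lemma 3.3 gives $[u_i]_{t_i}\le\frac12[u_{i+1}]_{t_{i+1}}+CM$, so $[u_i]_{t_i}\le CM$. Let $n=n_{t_i}$, $|\beta|\le K+1$ and $j\le K$. Jackson's inequality of order $n-|\beta|$ yields
$$\begin{aligned}\|\partial_w^\beta\partial_\theta^j\rho_i\|_\infty&\le CM\Big(\frac{C_1h_i}\epsilon\Big)^{n-|\beta|}\frac{n!\,e^n}{(Rnh_i)^n}\\&\le CMh_i^{-K-1}e^{-n}\le CMh_i^2e^{-C_2\tau_{t_i}}.\end{aligned}\tag{15}$$
The last inequality holds because $\tau_t=o(n_t)$, by Assumption 2.3, and $\log(1/\gamma_t)=o(n_t)$.

*Step 2: a recursion for the $\theta$-derivatives.* Fix an index $i_0$, and start (4) at time $t_{i_0}$ from an arbitrary point $(z_0,r_0)$. Then
$$r_t=\mu^{t-t_{i_0}}r_0+\theta\bar m_t,\qquad \bar m_{t+1}=\mu\bar m_t-\gamma_tg_t,\qquad\bar m_{t_{i_0}}=0.$$
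At time $t$ we restrict $\bar m$ to the ball of radius $B\sum_{k<t}\mu^{t-1-k}\gamma_k=O(\gamma_t)$. The recursion maps each such ball into the next. Define
$$V_i(z,\bar m,\theta)=v_i(z,\mu^{t_i-t_{i_0}}r_0+\theta\bar m,\theta),\qquad U_i=(\partial_\theta^jV_i)_{j\le K}.$$
The components of $U_i$ are $(\partial_\theta+\bar m^T\nabla_r)^jv_i$. Bernstein's inequality gives, for each fixed $k$,
$$\|\nabla_{z,\bar m}^kU_i\|\le CMh_i^{-k},\qquad\|U_I\|\le C.\tag{16}$$
The second bound uses that $v_I$ does not depend on $\theta$.

One block of $N$ steps is a random map
$$(z,\bar m)\mapsto(z',\bar m')=(z,\mu^N\bar m)+h_iH(z,\bar m,\theta),$$
where $H$ has bounded derivatives up to order $K+1$. The parameter $\theta$ enters only through the product $\theta\bar m_t$ inside $G$. Therefore $\partial_\theta^j(z',\bar m')=O(h_i^2)$ for $1\le j\le K$.

Differentiate the identity $V_i=\mathbb EV_{i+1}(z',\bar m',\theta)-\rho_i$ up to $K$ times in $\theta$. By (16), a term with $k\ge2$ derivatives in $(z,\bar m)$ is $O(Mh_i^{-k}h_i^{2k})$. With (15), this gives
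$$\|U_i(z,\bar m)-\mathbb EU_{i+1}(z',\bar m')\|\le Ch_i^2\big(\mathbb E\|\nabla_{z,\bar m}U_{i+1}(z',\bar m')\|+M\big).\tag{17}$$
Differentiating the identity once more in $\bar m$ gives, in the same way,
$$\nabla_{\bar m}U_i=\mu^N\mathbb E\nabla_{\bar m}U_{i+1}(z',\bar m')+O(M).$$
Thus $\kappa_i:=h_i\sup\|\nabla_{\bar m}U_i\|$ satisfies $\kappa_i\le\frac12\kappa_{i+1}+CMh_i$ and $\kappa_I\le CM$. Consequently, $\sum_i\kappa_i^2\le CM^2$.

*Step 3: $M$ is bounded.* Fix $\theta$. Along the trajectory, define the random functions
$$J_i(a)=U_i(z_{t_i}+h_ia,\bar m_{t_i}),\qquad a\in\mathbb R^d.$$
They have bandwidth $\epsilon$ and are bounded by $CM$.

By (5), $h_i-h_{i+1}=O(h_i^2)$. Shifting the start of a block by $(h_ia,0)$ therefore shifts its end by $(h_{i+1}a,0)+O(h_i^2\|a\|)$. Taylor's formula, (16) and (17) now give
$$\|J_i(a)-\mathbb E_{t_i}J_{i+1}(a)\|\le Ch_i(1+\|a\|)^2\big(\mathbb E_{t_i}\|\nabla J_{i+1}(a)\|+\kappa_{i+1}+h_iM\big).\tag{18}$$
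Since $(1+\|a\|)^2\in\mathcal H$, the Cauchy–Schwarz inequality implies
$$\|J_i\|_{\mathcal H}^2\le\|\mathbb E_{t_i}J_{i+1}\|_{\mathcal H}^2+CMh_i\big(\mathbb E_{t_i}\|\nabla J_{i+1}\|_{\mathcal H}+\kappa_{i+1}+h_iM\big).$$

Next, replace $\bar m_{t_{i+1}}$ by $0$ in the definition of $J_{i+1}$. This changes $J_{i+1}$ uniformly by $O(\kappa_{i+1})$, and likewise $\nabla J_{i+1}$ by Bernstein's inequality. Given all samples before the last one of the block, the modified function is a fixed function translated by
$$X=-\gamma_{t_{i+1}-1}\,g_{t_{i+1}-1}/h_{i+1}.$$
This vector satisfies the hypotheses of Lemma 3.2. By (8) and the law of total variance,
$$\|\mathbb E_{t_i}J_{i+1}\|_{\mathcal H}^2\le\mathbb E_{t_i}\|J_{i+1}\|_{\mathcal H}^2-c\,\mathbb E_{t_i}\|\nabla J_{i+1}\|_{\mathcal H}^2+C\kappa_{i+1}^2.$$

Combine the two estimates in $\mathcal H$, take expectations and sum over $i$. The finite sum $\mathcal S=\sum_{i_0<i\le I}\mathbb E\|\nabla J_i\|_{\mathcal H}^2$ satisfies $c\mathcal S\le CM^2+CM\sqrt{\mathcal S}$. Hence $\mathcal S\le CM^2$.

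Now sum (18) at $a=0$. Using Lemma 3.2(b), $\|U_I\|\le C$ and Cauchy–Schwarz, we get
$$\|J_{i_0}(0)\|\le C+CM\Big(\sum_{t\ge t_*}\gamma_t^2\Big)^{1/2}.$$
But $J_{i_0}(0)=(\partial_\theta^jv_{i_0}(z_0,r_0,\theta))_{j\le K}$, and $i_0,z_0,r_0,\theta$ were arbitrary. For a sufficiently large fixed $t_*$, we conclude that $M\le C+M/2$, so $M\le C$.

*Step 4: conclusion.* By construction,
$$P_{1,T}\varphi=P_{1,t_0}v_0+\sum_{i=0}^IP_{1,t_i}\rho_i.$$
The first term is bounded in $C^K$ by Bernstein's inequality, since $t_0<t_*+N$. By (15), the sum has $C^K$ norm at most $C\sum_ih_i^2\le C$. ∎

We can now prove the main theorem.

**Theorem 3.2 (Smoothness).** *Suppose that Assumptions 2.1–2.3 hold.*

*(i) $F^*\in C^\infty(\mathbb R^d\times\mathbb R)$. For every derivative $\partial^\beta$ in $(x_1,\lambda)$, locally uniformly,*
$$\lim_{T\to\infty}\mathbb E[\partial^\beta f(x_T)]=\partial^\beta F^*.$$

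*(ii) For every bounded Borel function $\psi$, the map $(x_1,\lambda)\mapsto\mathbb E\psi(f_\infty)$ is $C^\infty$. For every $K$ and every compact range of $\lambda$,*
$$\|\mathbb E\psi(f_\infty)\|_{C^K}\le C_K\sup|\psi|.$$
*In particular, the law of $f_\infty$ is locally Lipschitz in total variation. The same bounds hold for $\mathbb E\psi(\lim_tx_t)$ on any open set of parameters for which the iterates converge almost surely.*

*Proof.* Let $\varphi(w)=\exp(\mathrm i(uf(x)+\omega^Tx))$, where $x=z-r$ and $u,\omega$ are real. Estimate (13) also holds for $f$. Submultiplicativity in $\mathcal A$ therefore gives
$$[\varphi]_T\le\exp\big(-n_T+C(|u|+\|\omega\|)\big)\longrightarrow0.\tag{19}$$

(ii) If $\psi$ is a trigonometric polynomial with $|\psi|\le1$, then (14) and (19) give
$$\limsup_T\|\mathbb E\psi(f(x_T))\|_{C^{K+1}}\le C,$$
with $C$ independent of $\psi$. By Lemma 3.1 and the Arzelà–Ascoli theorem, the derivatives of $\mathbb E\psi(f_\infty)$ up to order $K$ are bounded by $C$ and $C$-Lipschitz.

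By dominated convergence and Arzelà–Ascoli, the class of functions $|\psi|\le1$ with this property is closed under pointwise limits. It contains the compactly supported continuous functions bounded by $1$, by periodization and Fejér's theorem. Hence it contains all Borel functions bounded by $1$. The proof for $\lim_tx_t$ is identical.

(i) Work on a cube of parameters. Put $F_T=\mathbb Ef(x_T)$ and $F_{T,k}=2^k\mathbb E\sin(2^{-k}f(x_T))$ for $k\ge0$. For large $T$, Lemma 3.1, (14) and (19) give
$$\|F_{T,k}-F_T\|_\infty\le C4^{-k},\qquad\|F_{T,k}\|_{C^{2K}}\le C2^k.$$
The interpolation inequality $\|u\|_{C^K}\le C\|u\|_\infty^{1/2}\|u\|_{C^{2K}}^{1/2}$ then yields $\|F_{T,k+1}-F_{T,k}\|_{C^K}\le C2^{-k/2}$. Summing over $k$ shows that $F_T$ is bounded in $C^K$, for every $K$.

Since $F_T\to F^*$ pointwise, all derivatives converge uniformly on the cube. For fixed $T$, the derivatives of $f(x_T)$ are bounded, so they commute with the expectation. ∎

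Theorem 3.2 does not assume bounded weights. If the weights are bounded, local hypotheses suffice. This covers the losses of networks of any depth with analytic activations such as tanh or softplus.

**Corollary 3.1.** *Let $\xi$ take finitely many values, let each $\ell(\cdot,\xi)$ be real analytic, and use $G=\nabla\ell$ with the steps (3). Suppose that, for $(x_1,\lambda)$ in an open set, the iterates stay in a fixed compact set on which $\operatorname{Cov}G$ is positive definite. Then the conclusions of Theorem 3.2 hold on that open set.*

*Proof.* Choose $s>1$ with $s(1-p)<p$. There are compactly supported cutoffs that satisfy the derivative bounds of Assumption 2.3 for every $s>1$, with $B$ depending on $s$ [15, Theorem 1.3.5]. Take such a cutoff $\zeta_0$, equal to $1$ near the compact set and supported where the covariance is positive definite. Take another, $\zeta$, equal to $1$ near the support of $\zeta_0$.

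With an independent random sign vector $\varsigma$, the oracle $\nabla(\zeta\ell)+(1-\zeta_0)\varsigma$ for $\zeta f$ satisfies Assumptions 2.1 and 2.3. It generates the same iterates. ∎

## 4. Examples

### 4.1. A double well

Let $d=1$ and $G(x,\xi)=f'(x)+\xi$, where $\mathbb P(\xi=1)=\mathbb P(\xi=-1)=\frac18$ and $\mathbb P(\xi=0)=\frac34$. Using the cutoffs above, choose $f$ so that:

- $f(x)=-x^2/2$ on $[-4,4]$, and $f'(x)=2\operatorname{sgn}x$ for $|x|\ge6$;
- $f'$ vanishes only at $0$ and $\pm5$, with $f''(\pm5)>0$ and $f(5)\ne f(-5)$;
- the derivative bounds of Assumption 2.3 hold for every $s>1$.

Theorem 3.2 applies to every schedule that satisfies (5) and $\eta_t\asymp t^{-p}$ with $p>1/2$.

Take $\lambda\in[0,1/(1-\mu)]$, so that $\theta\in[0,\mu]$. Call a schedule *admissible* if it satisfies (5), $\gamma_t\to0$ and $\gamma_1\sup|G|\le(1-\mu)/2$. Then $\sum_t\gamma_t=\infty$, (6) holds, and both $|r_t|$ and $|z_{t+1}-z_t|$ are at most $\frac12$.

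**Lemma 4.1.** *For an admissible schedule, there are positive weights $a_t$ with sum $1$ such that*
$$a_t=\gamma_t\sum_{j\ge1}(1-\theta\mu^{j-1})a_{t+j}.\tag{20}$$
*For any such weights, let $S=\sum_ta_t\xi_t$. If $|x_1|<3$, then $\mathbb Ef(x_T)$ converges to*
$$F^*(x_1,\lambda)=f(-5)+\big(f(5)-f(-5)\big)\,\mathbb P(S<x_1).\tag{21}$$

*Proof.* Write $A_t=\sum_{k\ge t}a_k$. Equation (20) implies
$$(1-\mu)\gamma_tA_{t+1}\le a_t\le\gamma_tA_{t+1}.$$
Solve (20) backwards for $t<T$, from $a_T=1$ and $a_k=0$ for $k>T$, and normalize. The lower bound makes these sequences relatively compact in $\ell^1$. Any limit point solves (20), and the two bounds show that it is positive.

Put $L_t=A_tz_t-r_t\sum_{k\ge t}\mu^{k-t}a_k$, so that $L_1=x_1$. While $|z_t|<3$, we have $g_t=\xi_t-z_t+r_t$, and (4) and (20) give $L_{t+1}=L_t-a_t\xi_t$.

If $z_t$ never leaves $(-3,3)$, then $L_t\to0$ and $S=x_1$. This event is null by Lévy's theorem [16]: a convergent series of independent discrete variables has no atoms if the product of their largest atoms is zero. If $z_t\ge3$ at the exit time, then
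$$x_1-S=L_t-\sum_{k\ge t}a_k\xi_k\ge A_t(3-\tfrac12-1)>0.$$
Symmetrically, an exit to the left implies $x_1<S$.

After an exit to the right, $z_t$ stays in $[3,7]$, because $g_t<0$ when $z_t\in[3,3.5]$ and $g_t>0$ when $z_t\ge6.5$. On this interval $(z-5)f'(z)\ge c(z-5)^2$, so
$$\mathbb E_t(z_{t+1}-5)^2\le(1-c\gamma_t)(z_t-5)^2+C\gamma_t^2.$$
Thus $x_t\to5$ in probability on this event. The left side is symmetric, and (21) follows. ∎

### 4.2. The hypergradient of a single run

**Proposition 4.1.** *Take (3) with $\alpha$ small enough to be admissible. There is $(x_1,\lambda)$ such that $\partial_\lambda f(x_T)\to0$ almost surely, while $\mathbb E[\partial_\lambda f(x_T)]\to\partial_\lambda F^*\ne0$. In particular, the variance of the hypergradient tends to infinity.*

*Proof.* From $a_t\le\gamma_t(A_t-a_t)$ we get $\max_ta_t\le\gamma_1/(1+\gamma_1)$. By (20), equality holds exactly when $\theta=0$.

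The law of $S$ determines $\max_ta_t$ through the complex zeros closest to the origin of the entire function
$$\mathbb Ee^{\mathrm i\omega S}=\prod_t\frac{3+\cos(a_t\omega)}4.\tag{22}$$
So the laws for $\theta=0$ and $\theta=\mu$ differ. By (21) and Theorem 3.2, $\partial_\lambda F^*\ne0$ at some point, and the expected hypergradient there converges to it.

By Lemma 3.1 and the proof of Lemma 4.1, $x_t$ converges almost surely to $5$ or $-5$. Write a dot for $\partial_\theta$. Then
$$\dot z_{t+1}=(1-\gamma_tf''(x_t))\dot z_t+\gamma_tf''(x_t)\dot r_t,\qquad|\dot r_{t+1}|\le\mu|\dot r_t|+C\gamma_t(1+|\dot z_t|+|\dot r_t|).$$
The first expression is eventually a convex combination, so $\max(1,|\dot z_t|,|\dot r_t|)$ is eventually non-increasing. Hence $f'(x_T)\partial_\lambda x_T\to0$ almost surely. Bounded variance along a subsequence would force the means to tend to zero along it. ∎

### 4.3. Sharpness of the exponent

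**Proposition 4.2.** *For every $p\in(0,1/2)$ and $\lambda\in[0,1/(1-\mu)]$, there is an admissible schedule $\eta_t\asymp t^{-p}$ for which $F^*(\cdot,\lambda)$ does not have a Hölder continuous derivative on $[-2,2]$. In particular, $F^*$ is not $C^2$.*

*Proof.* We choose the weights first and recover the schedule from (20). Let $q=1-p$ and
$$\Gamma(u)=\sum_{j\ge1}(1-\theta\mu^{j-1})e^{u^q-(u+j)^q}.$$
Since $(u+j)^q-u^q\asymp\min(ju^{-p},j^q)$, for large $u$ we have
$$\Gamma(u)\asymp u^p,\qquad cu^{-1-p}\le\Gamma'(u)\le Cu^{p-1}.$$
For the lower bound on $\Gamma'$, keep only the term $j=1$.

Put $u_t=t+u_0$ and $k_t=\lceil\log_2(u_t^3e^{u_t^q})\rceil$. Let $\tilde a_t$ be $e^{-u_t^q}$ rounded up to a multiple of $2^{-k_t}$. The relative rounding error is at most $u_t^{-3}$. Set $Z=\sum_t\tilde a_t$ and $a_t=\tilde a_t/Z$, and define $\gamma_t$ by (20). Then
$$\gamma_t^{-1}=\Gamma(u_t)+O(u_t^{p-3}).$$
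For large $u_0$, this schedule is admissible and $\eta_t\asymp t^{-p}$.

Evaluate (22) at $\omega_t=2\pi2^{k_t}Z$. The first $t$ factors equal $1$, and the later arguments satisfy
$$\omega_ta_{t+j}\le Cu_t^3e^{u_t^q-(u_t+j)^q}.$$
For a large constant $C'$ and large $t$, the arguments with $j>C'u_t^p\log u_t$ sum to at most $1$. Their factors therefore have product at least $3/4$. Every other factor is at least $1/2$. Since $\log\omega_t\sim u_t^{1-p}$ and $p<1/2$,
$$\mathbb Ee^{\mathrm i\omega_tS}\ge\exp(-Cu_t^p\log u_t)=\omega_t^{-o(1)}.$$

If $F^*(\cdot,\lambda)$ had a Hölder continuous derivative on $[-2,2]$, then by (21) the variable $S\in[-1,1]$ would have a compactly supported Hölder continuous density. Its characteristic function would decay like a negative power of $\omega$, a contradiction. ∎

## 5. Conclusions

For analytic losses with non-degenerate noise and regular Robbins–Monro steps, the last-iterate limit of SUM is smooth, in the mean and in law, along the whole family from heavy ball through Nesterov to SGD. This holds although the noise may be discrete and individual runs jump between minima. Unrolled hypergradients are asymptotically unbiased, but their variance can diverge.

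The constants in our bounds depend on the dimension and on $\sigma$. The counterexample below exponent $1/2$ uses a specially constructed schedule and the variable $x_1$. We leave open the exact power schedules with $p\le1/2$, and whether non-degeneracy of the noise near the critical points alone is sufficient.
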